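\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{Learning the revenue curve of a queue with unobserved balking\\ from a single price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers with random service values see the length of a queue and decide whether to join it. The operator charges one price $p_0$ for $T$ units of time and records only the queue length. We ask how much this reveals about other prices when the service values are hyperexponential with an unknown number of phases. Let $c$ be the expected cost of waiting for one service. The minimax error in estimating the revenue at a price $p$ is of order $T^{-1/\max(2,j+1)}$ if $p=p_0+jc$ for an integer $j\ge0$, and of order $(\log T)^{-1-p/c}$ at every other price. The minimax revenue loss of a price chosen from the data is of order $1/(\log T\log\log T)$ for every $p_0>0$. It is smaller by a further factor $\log\log T$ if the service is free during the observation period. For all the logarithmic rates we determine the exact asymptotic constant, at any traffic intensity. It is given by a Bernstein constant of approximation theory and an explicit universal number $K\approx10.11$.
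\end{abstract}

\section{Introduction}

An observable queue performs price experiments of its own. A customer who finds one more person in line faces a higher total cost, so a single posted price produces demand data at many effective prices. Podorojnyi and Ravner \cite{PR} use this to estimate a parametric service value distribution from queue lengths, and build a pricing algorithm on the estimator. In their simulations with two hyperexponential phases, a good price is found long before the parameters are. They suggest that hyperexponential models, especially with more phases, can replace knowledge of the parametric form.

This raises a question about each round of their algorithm. If the service values are known only to be hyperexponential, how well does a queue run at one price determine the revenue at other prices, and the best price? Identification is not the difficulty. The joining rates form a Hausdorff moment sequence, which determines the distribution. However, the queue typically reaches a height of only about $\sqrt{\log T}$ by time $T$, and that height depends on the unknown distribution. We compute the resulting minimax risks.

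\subsection{Statistical model and objective}

We use Naor's model \cite{Naor} with heterogeneous values \cite{Larsen,PR}. Potential customers form a Poisson process of rate $\lambda$, a single exponential server works at rate $\mu$, and time in the system costs $C$ per unit. These three positive numbers are known and otherwise arbitrary. Put $\rho=\lambda/\mu$ and $c=C/\mu$. At price $p$, a customer with value $R\sim F$ who finds $q$ others joins if $R\ge p+(q+1)c$. Values are independent.

Let $\cH$ be the class of all distributions with $1-F(r)=\sum_j v_je^{-\gamma_jr}$, where the sum is finite, the weights $v_j>0$ add up to one, and $\gamma_j>0$. For convenience some of the rates, but not all, may be infinite. This does not change any minimax risk, since for fixed $T$ the law of the data and the revenue converge as $\gamma_j\to\infty$. We identify $F$ with the probability measure $G$ on $[0,1)$ that has mass $v_j$ at $e^{-\gamma_jc}$. The joining rate in state $q$ is then
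\[
\lambda\, m(s+q),\qquad\text{where}\quad m(t)=\int x^t\,dG(x),\qquad s=s(p)=1+p/c .
\]
If $U(p)$ is the stationary probability that the server is busy, the revenue per unit of time is $\Pi(p)=p\mu U(p)$.

The data is the queue-length path $(Q(t))_{0\le t\le T}$ at a fixed trial price $p_0\ge0$, with $Q(0)=0$. We write $\sigma=s(p_0)$. For a target price $p>0$ and a price cap $\bar p>0$, the objects of interest are
\[
\mathcal R_T(p)=\inf_{\hat\Pi}\sup_{F\in\cH}\E\,|\hat\Pi-\Pi(p)|,
\qquad
\mathcal L_T=\inf_{\hat p}\sup_{F\in\cH}\E\Big[\max_{0\le p\le\bar p}\Pi(p)-\Pi(\hat p)\Big].
\]
The infima are over all possibly randomized functions of the data, with $\hat p\in[0,\bar p]$.

\subsection{Outline and contributions}

\begin{itemize}
\item Section~\ref{sec:est} constructs an estimator from the fractions of time that the queue spends above each level. Its error bounds are uniform over $\cH$, even if $\lambda\ge\mu$.
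\item Section~\ref{sec:asy} gives the exact asymptotics of $\mathcal R_T(p)$ off the lattice $\{p_0,p_0+c,p_0+2c,\dots\}$ (Theorem~\ref{thm:off}) and its order on the lattice (Theorem~\ref{thm:on}). The main step shows that the data resolve the law of $\sqrt x$ under $G$, near the origin, up to the frequency $\sqrt{K\log T}$ and in the worst case no further.
\item Section~\ref{sec:price} gives the exact asymptotics of $\mathcal L_T$ and a pricing rule that attains them (Theorem~\ref{thm:price}). Among fixed trial prices, $p_0=0$ is the only one with the optimal rate.
\item Section~\ref{sec:conc} discusses the scope of the results. The lemmas are proved in Appendix~\ref{app}.
\end{itemize}

\subsection{Literature review}

The closest work is \cite{PR}, which establishes consistency and asymptotic normality of the maximum likelihood estimator for a fixed parametric family. That paper also mentions the practice of launching a service for free in order to study its users. Parametric estimation under workload-based unobserved balking is treated in \cite{IRM}. More recent work learns prices by varying them. Bodas et al.\ \cite{BHMR} use stochastic gradients. Chen, Hong and Liu \cite{CHL} obtain nearly matching square-root regret bounds for a finite price menu with nonparametric joining rates, by pooling observations made at the same state and price. Pricing from one historical price is studied by Allouah, Bahamou and Besbes \cite{ABB} in a market without a queue, where only one point of the demand curve is identified. We know of no earlier minimax result for untried prices in the present model.

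On the analytic side, Brown and Grabovsky \cite{BG} find power laws for extrapolating a completely monotone function that is known approximately on a whole interval. Pham Ngoc \cite{PN} obtains logarithmic rates for recovering a smooth density from moments with a common noise level. In our problem the function is seen on a lattice, and the precision at each point is set by the function itself.

Several of our tools have known origins. Reducing a minimax risk to a hardest pair follows Donoho and Liu \cite{DL}. The duality between moment matching and polynomial approximation was used for nonsmooth functionals in \cite{LNS}, and Cai and Low \cite{CL} obtained an exact minimax risk involving Bernstein's constant in a Gaussian model. The passage from polynomials to entire functions of exponential type is due to Bernstein; see \cite{Lub}. Writing an external field as a mixture of Green functions of intervals is a device of weighted potential theory \cite{MS,BR}. The additional difficulty here is that the unknown distribution controls both the weight and the available polynomial degree. Optimizing over the two together produces $K$.

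\section{Estimator for the revenue curve}\label{sec:est}

We have $U(p)=1-1/Z(p)$, where $Z(p)=\sum_{q\ge0}\prod_{i<q}\rho m(s+i)$. Hence $U$ is nonincreasing and $Z(p)=1+\rho m(s)Z(p+c)$. It follows that
\begin{equation}\label{eq:rec}
U(p)=\frac{\rho m(s)}{D(p)},\qquad
D(p):=\rho m(s)+1-U(p+c)=\frac{1-U(p+c)}{1-U(p)}\in[1,\,1+\rho m(s)].
\end{equation}
In stationarity, the law of $Q-q$ given $Q\ge q$ is the stationary law at price $p+qc$. The stationary probability of $\{Q\ge q\}$ is therefore
\[
P_q(p)=\prod_{i<q}U(p+ic).
\]
At the trial price we abbreviate $P_q=P_q(p_0)$, $U_q=U(p_0+qc)$ and $\lambda_q=\lambda m(\sigma+q)$. Let $H_q=T^{-1}\int_0^T1\{Q(t)\ge q\}\,dt$. The queue starts empty, so it is stochastically smaller than its stationary version, and $\E H_q\le P_q$.

\begin{lemma}\label{lem:occ}
Let $\kappa_0=8(\lambda+\mu)/\mu^2$. For all $F\in\cH$, $T>0$ and $q\ge0$,
\[
\E(H_{q+1}-U_qH_q)^2\le\kappa_0P_{q+1}/T,\qquad \E(H_q-P_q)^2\le\kappa_0q^2P_q/T .
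\]
\end{lemma}

Throughout the paper,
\[
n=\sqrt{\log T},\qquad q_T=\lfloor e^{n/2}\rfloor .
\]
Round $\sqrt{H_q}$ down to a multiple $Y_q$ of $T^{-1/2}$, and define
\[
\cC=\big\{F\in\cH:\ |\sqrt{P_q}-Y_q|\le e^nT^{-1/2}\text{ for all }q\le q_T\big\}.
\]
The rounding leaves finitely many possible sets, so every rule based on $\cC$ is measurable. Since $|\sqrt{H_q}-\sqrt{P_q}|\le|H_q-P_q|/\sqrt{P_q}$, Lemma~\ref{lem:occ} and Chebyshev's inequality give
\begin{equation}\label{eq:cover}
\sup_{F\in\cH}\mathrm P_F(F\notin\cC)=O(q_T^3e^{-2n})=O(e^{-n/2}).
\end{equation}
Our estimator $\hat\Pi(p)$ is the average of the infimum and the supremum of $\Pi(p)$ over $\cC$. It is zero if $\cC$ is empty.

Call two laws $F,\tilde F$ \emph{close} if $|P_q^{1/2}-\tilde P_q^{1/2}|\le2e^nT^{-1/2}$ for all $q\le q_T$. Any two members of $\cC$ are close. Call $F$ \emph{saturated} if $1-U_0<e^{-n}$. A close pair is \emph{regular} if neither member is saturated. Because $U_0=P_1$, a law close to a saturated one has $1-U_0\le2e^{-n}$ for large $T$. By \eqref{eq:rec}, such a law satisfies
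\begin{equation}\label{eq:sat}
\Pi(p)=p\mu+O(e^{-n})\quad\text{uniformly for bounded }p .
\end{equation}
It is therefore enough to study regular pairs.

\section{Asymptotic properties}\label{sec:asy}

Two constants appear in the results. Let $b\approx2.8834$ be the positive root of
\begin{equation}\label{eq:b}
\log(1+b^2)=2+\frac2b\arctan\frac1b .
\end{equation}
It is unique because the left side increases and the right side decreases. Set
\[
K=\frac8{\pi^2}\Big[(1+b^2)\log(1+b^2)-b^2\Big]\approx10.11,\qquad \tau=\sqrt{K\log T}<4n .
\]
Next, let $\cE$ be the space of even entire functions of exponential type at most one that are real on the real line. For a continuous function $f$ on $[0,\infty)$ put
\[
B_\sigma(f)=\inf_{a\in\mathbb R,\ g\in\cE}\ \sup_{y\ge0}\big|f(y)-a-y^{2\sigma}g(y)\big| .
\]
For a free trial $\sigma=1$, and $B_1(y^{2s})$ is the classical Bernstein constant. It is the limit of $d^{2s}$ times the error of best approximation of $|y|^{2s}$ on $[-1,1]$ by polynomials of degree $d$ \cite{Lub}.

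We write $C_0$ for the continuous functions on $[0,\infty)$ that vanish at $0$ and at infinity, with supremum norm $\|\cdot\|$. For a signed measure $\nu$ on $[0,1]$ let
\[
\langle f,\nu\rangle=\int f(\tau\sqrt x)\,d\nu(x).
\]
For a pair of laws we put $\nu=G-\tilde G$, $\Delta m=m-\tilde m$, and so on. Prices lie in a fixed interval $[0,\bar p]$, and $\bar s=2+\bar p/c$. All statements are for sufficiently large $T$. Constants $\kappa$ and the symbols $O,o$ are uniform in the laws and in the price.

\subsection{Prices off the lattice}

\begin{theorem}\label{thm:off}
Let $p>0$ with $(p-p_0)/c\notin\{0,1,2,\dots\}$, and let $s=1+p/c$. Then $0<B_\sigma(y^{2s})<\infty$ and, as $T\to\infty$,
\[
\mathcal R_T(p)\sim\frac{\lambda p\,B_\sigma(y^{2s})}{(K\log T)^{s}} .
\]
The estimator $\hat\Pi(p)$ attains this asymptotic risk.
\end{theorem}

The proof uses five lemmas. The first describes which moments a regular pair must share.

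\begin{lemma}\label{lem:mom}
For a regular pair let $\bar m=(m+\tilde m)/2$ and $M=-\log\bar m$. There are integers $N,J\ge0$ such that:
\begin{enumerate}
\item[(a)] $|\Delta m(\sigma+q)|\le e^{-n^{3/2}}m(\sigma+q)$ for $0\le q<N$;
\item[(b)] if $N\le20n$, then $\sum_{q=0}^NM(\sigma+q)\ge n^2-4n^{3/2}$;
\item[(c)] $|\Delta m(\sigma+q)|\le2e^{-n/4}$ for $0\le q\le J+2n$, and either $J\ge e^{n/3}$ or $\min(P_J,\tilde P_J)\le e^{-n}$.
\end{enumerate}
\end{lemma}

The next two reduce a difference in revenue to the integral of a fixed bounded function.

\begin{lemma}\label{lem:fs}
There are functions $f_s(y)=y^{2s}-y^{2\sigma}g_s(y)$, $1\le s\le\bar s$, with $g_s,\partial_sg_s\in\cE$, such that $s\mapsto f_s$ is a twice continuously differentiable map into $C_0$, and the following hold.
\begin{enumerate}
\item[(a)] If a signed measure $\nu$ on $[0,1]$ has total variation at most $2$ and $|\int x^{\sigma+q}d\nu|\le2e^{-n/4}$ for all integers $0\le q\le n$, then $\tau^{2s}\int x^sd\nu=\langle f_s,\nu\rangle+O(e^{-n/12})$.
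\item[(b)] $B_\sigma(f_s)=B_\sigma(y^{2s})$, and this number is positive if $s-\sigma\notin\{0,1,\dots\}$. If $\sigma=1$, then $B_1(\partial_sf_s|_{s=1})=B_1(y^2\log y^2)>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lin}
For a regular pair let $\chi(p)=(1-\tilde U(p))/\tilde D(p)\in(0,1]$. Then
\[
\Delta\Pi(p)=\lambda p\,\chi(p)\,\tau^{-2s}\langle f_s,\nu\rangle+O(n^{-2s-2}).
\]
\end{lemma}

The last two identify $\tau$ as the highest frequency that the queue is guaranteed to resolve.

\begin{lemma}\label{lem:up}
For each $f\in C_0$ we have $|\langle f,\nu\rangle|\le2B_\sigma(f)+o(1)$, uniformly over regular pairs.
\end{lemma}

\begin{lemma}\label{lem:low}
Let $f\in C_0$ with $B_\sigma(f)>0$, let $\varepsilon>0$, and put $x_*=1/(1+b^2)$. There are finitely supported positive measures $\nu_\pm$ on $(0,1)$, depending on $T$, with masses at most a constant smaller than one, such that:
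\begin{enumerate}
\item[(a)] $\int x^sd\nu_\pm=O(n^{-2s})$ for $1\le s\le\bar s$;
\item[(b)] $\langle f,\nu_+-\nu_-\rangle\ge2B_\sigma(f)-\varepsilon$;
\item[(c)] the following holds for any nonzero, finitely supported positive measures $\zeta=\zeta_T$ on $(0,x_*]$ with mass tending to zero. Complete $\nu_\pm+\zeta$ to probability measures $G_\pm$ by atoms at $0$. Then $G_\pm$ form a regular pair, and the total variation distance between the two laws of the data tends to zero.
\end{enumerate}
\end{lemma}

All lower bounds use the following two-point principle. Suppose that every action has losses summing to at least $d$ under two hypotheses, and that the two laws of the data are at total variation distance $t$. Then every rule has expected loss at least $d(1-t)/2$ under one of the hypotheses.

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Take $\bar p=p$. Lemma~\ref{lem:fs} shows that $B:=B_\sigma(y^{2s})$ is positive and finite. By \eqref{eq:sat} and Lemmas~\ref{lem:lin} and~\ref{lem:up}, the values of $\Pi(p)$ on $\cC$ lie in an interval of length $(2B+o(1))\lambda p\tau^{-2s}$. When $F\in\cC$, the error of $\hat\Pi(p)$ is at most half of this length. The event $F\notin\cC$ contributes $O(e^{-n/2})$ by \eqref{eq:cover}. This proves the upper bound.

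For the lower bound, apply Lemma~\ref{lem:low} with $f=f_s$ and $\zeta=T^{-1}\delta_{x_*}$. Here $m_\pm(1)\to0$, so $\chi(p)\to1$. By Lemma~\ref{lem:lin}, the two revenues differ by at least $(2B-\varepsilon-o(1))\lambda p\tau^{-2s}$. Apply the two-point principle and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Prices on the lattice}

The queue at price $p_0+jc$ is a copy of the part of the observed queue above level $j$. This gives a polynomial rate. The exponent deteriorates with $j$ because that level may be visited rarely.

\begin{theorem}\label{thm:on}
If $p=p_0+jc>0$ for an integer $j\ge0$, then $\mathcal R_T(p)\asymp T^{-1/\max(2,\,j+1)}$.
\end{theorem}

\begin{proof}
We must estimate $U_j$. For $j=0$, the estimator $H_1$ has risk $O(T^{-1/2})$ by Lemma~\ref{lem:occ}. For the lower bound take $G=a\delta_{1/2}+(1-a)\delta_0$ with $a=1/2$ and with $a=1/2+\varepsilon T^{-1/2}$. The birth rates have ratio $1+2\varepsilon T^{-1/2}$, so the Kullback--Leibler divergence of the two path laws is $O(\varepsilon^2)$. Since $\partial U_0/\partial a>0$, Pinsker's inequality and the two-point principle give the claim.

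Let $j\ge1$. Put $a=T^{-1/(j+1)}$, $X=H_{j+1}-U_jH_j$ and $\hat U=H_{j+1}/\max(H_j,a^j)\in[0,1]$. Then
\[
|\hat U-U_j|\le\frac{|X|}{\max(H_j,a^j)}+U_j1\{H_j<a^j\}.
\]
Monotonicity gives $U_j\le P_j^{1/j}$, and so $\E X^2\le\kappa_0P_j^{1+1/j}/T$. If $P_j\le2a^j$, both terms have mean $O(a)$. If $P_j>2a^j$, the event $H_j<P_j/2$ has probability $O(1/(TP_j))=O(a)$. Outside this event the error is at most $2|X|/P_j$, whose mean is $O((P_j^{1/j-1}/T)^{1/2})=O(a)$.

For the lower bound choose a signed measure $\nu_+-\nu_-$ of total variation one on $j+1$ points of $(0,1)$ that annihilates $x^\sigma,\dots,x^{\sigma+j-1}$. By the Vandermonde determinant it does not annihilate $x^{\sigma+j}$. Complete $\varepsilon a\nu_\pm$ to probability measures by atoms at $0$. The two queues can be coupled until one of them jumps upward from $j$. This has probability at most $\sum_\pm\lambda_j^\pm TP_j^\pm\le2\lambda\rho^j\varepsilon^{j+1}$, which is below $1/2$ for small $\varepsilon$. By \eqref{eq:rec}, the two values of $U_j$ differ by a nonzero multiple of $a$, up to $O(a^2)$.
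\end{proof}

\section{Price optimization}\label{sec:price}

\begin{theorem}\label{thm:price}
For every $\bar p>0$, as $T\to\infty$,
\[
\mathcal L_T\sim
\begin{cases}
\dfrac{\lambda c\,B_\sigma(y^2)}{2eK\,\log T\,\log\log T}, & p_0>0,\\[3ex]
\dfrac{2\lambda c\,B_1(y^2\log y^2)}{e^2K\,\log T\,(\log\log T)^2}, & p_0=0 .
\end{cases}
\]
Both constants are positive and finite, and Algorithm~1 below attains them.
\end{theorem}

For example, $B_2(y^2)$ is the least supremum norm of a function $\varphi\in\cE$ with $\varphi''(0)=2$. By Bernstein's inequality it equals $2$, attained by $-2\cos y$. So for $p_0=c$ we have $\mathcal L_T\sim\lambda c/(eK\log T\log\log T)$.

The algorithm rests on the fact that, to first order, the uncertainty about the whole revenue curve is one-dimensional. If $p_0>0$, set $\iota=1$ and $f=f_1$. If $p_0=0$, set $\iota=2$ and $f=\partial_sf_s|_{s=1}$. Let $B=B_\sigma(f)$, $u=p/c$ and $\ell=\log\tau^2\sim\log\log T$. Define
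\[
k(p)=\lambda c\,u^\iota\tau^{-2-2u},\qquad k^*=\max_pk(p)=\lambda c\,\tau^{-2}\Big(\frac{\iota}{e\ell}\Big)^\iota ,
\]
where the maximum is at $u=\iota/\ell$. By Lemma~\ref{lem:fs}(b), Theorem~\ref{thm:price} says that $\mathcal L_T\sim Bk^*/2$.

For a regular pair with $p_0=0$, Lemmas~\ref{lem:mom}(c) and~\ref{lem:fs}(a) give $\langle f_1,\nu\rangle=O(e^{-n/12})$. In both cases, Taylor's formula in $s$ therefore yields
\[
\langle f_{1+u},\nu\rangle=u^{\iota-1}\langle f,\nu\rangle+O(u^\iota)+O(e^{-n/12}).
\]
Since $uk(p)=O(k^*/\ell)$, Lemma~\ref{lem:lin} becomes
\begin{equation}\label{eq:one}
\Delta\Pi(p)=\langle f,\nu\rangle\,\chi(p)k(p)+o(k^*)\quad\text{uniformly on }[0,\bar p].
\end{equation}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item If $\cC$ is empty or contains a saturated law, return $\bar p$.
\item Fix $\tilde F\in\cC$. Let $\vartheta_-$ and $\vartheta_+$ be the infimum and supremum of $\langle f,G-\tilde G\rangle$ over $\cC$.
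\item Put $\Pi^\vartheta=\tilde\Pi+\vartheta\chi k$, and let $p_\pm$ maximize $\Pi^{\vartheta_\pm}$ on $[0,\bar p]$.
\item Put $a_\pm=\Pi^{\vartheta_\pm}(p_\pm)-\Pi^{\vartheta_\pm}(p_\mp)$. Return $p_\pm$ with probability $a_\pm/(a_++a_-)$, or either price if $a_+=a_-=0$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\textbf{Part 1: Upper bound.} By \eqref{eq:cover} and \eqref{eq:sat} we may assume that $F\in\cC$ and that $\cC$ has no saturated member. Lemma~\ref{lem:up} gives $\vartheta_+-\vartheta_-\le2B+o(1)$. Hence
\[
a_++a_-=(\vartheta_+-\vartheta_-)\big[(\chi k)(p_+)-(\chi k)(p_-)\big]\le(2B+o(1))k^* .
\]
The expected loss of the randomized price against the curve $\Pi^\vartheta$ is convex in $\vartheta$. At both endpoints it equals $a_+a_-/(a_++a_-)\le(a_++a_-)/4$, or zero if $a_+=a_-=0$. By \eqref{eq:one}, the true curve is within $o(k^*)$ of some $\Pi^\vartheta$ with $\vartheta\in[\vartheta_-,\vartheta_+]$. The expected loss is thus at most $(B/2+o(1))k^*$.

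\textbf{Part 2: Lower bound.} We arrange a tie between a low price, at which the uncertainty is largest, and a high price. Apply Lemma~\ref{lem:low} to $f$ with
\[
\zeta=\ell^{-1}\delta_{x_1}+t\,\ell^{-2}x_1\delta_{x_*},\qquad x_1=\ell^2e^{-\ell/\iota},
\]
where $t\ge0$ is bounded and will be chosen below. Let $\bar\Pi=(\Pi_++\Pi_-)/2$. Since $x_1\ge\ell^2\tau^{-2}$, Lemma~\ref{lem:low}(a) shows that $\int x^{1+u}d\nu_\pm=o(\ell^{-1}x_1^{1+u})$. Also $m_\pm(1)\to0$. With $v=u\ell$, formula \eqref{eq:rec} gives
\[
\frac{\ell^2}{\lambda cx_1}\,\bar\Pi(cu)=ve^{-v/\iota}+t\,u\,x_*^{1+u}+o(1),
\]
uniformly in $u\in[0,\bar p/c]$ and in bounded $t$.

On $u\le\ell^{-1/2}$ the second term vanishes asymptotically. The maximum there is $\iota/e+o(1)$, and any maximizer $p_{\rm lo}$ has $v\to\iota$. On $u\ge\ell^{-1/2}$ the first term vanishes asymptotically, and the maximum is $t\max_uux_*^{1+u}+o(1)$. Let $p_{\rm hi}$ attain it. By continuity we can choose a bounded $t=t_T$ for which the two maxima of $\bar\Pi$ are exactly equal.

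We have $k(p_{\rm lo})\sim k^*$, $k(p_{\rm hi})=o(k^*)$ and $\chi\to1$ uniformly. By \eqref{eq:one}, the losses of any price under the two laws add up to at least
\[
\Pi_+(p_{\rm lo})+\Pi_-(p_{\rm hi})-2\max\bar\Pi
=\tfrac12\big[\Delta\Pi(p_{\rm lo})-\Delta\Pi(p_{\rm hi})\big]\ge(B-\varepsilon/2-o(1))k^* ,
\]
where $\Delta\Pi=\Pi_+-\Pi_-$. Apply the two-point principle and let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
The coupling in Lemma~\ref{lem:low} also matches every balking decision. Theorems~\ref{thm:off} and~\ref{thm:price} therefore hold with the same constants if the balking customers are observed.
\end{remark}

\begin{remark}
The upper bounds never use the finiteness of the support of $G$, so they hold for all completely monotone tails. The laws in the lower bounds have fewer than $1.2\sqrt{\log T}$ phases (see Appendix~\ref{app:low}). A model with that many phases is thus already as hard as the full nonparametric model, including the constant.
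\end{remark}

\section{Conclusions and discussion}\label{sec:conc}

At a single price, congestion identifies every hyperexponential service value distribution. Uniformly over the class, however, it gives polynomially accurate revenue estimates only at the prices $p_0+jc$, and the loss from the best data-driven price decays logarithmically. The hardest decision is whether to sell cheaply to many low-value customers or expensively to a few high-value ones. A free trial helps because it fixes the demand at price zero, next to the prices whose revenue is most uncertain.

These are worst-case and asymptotic statements. The least favourable laws depend on $T$ and generate light traffic, and we do not claim that the limits are accurate at moderate $T$ or that the procedures are computationally efficient. The results are compatible with the simulations in \cite{PR}, where the number of phases is two and the price changes between rounds. They show that a polynomial guarantee requires either a smaller model or changes of price.

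\appendix
\section{Proofs}\label{app}

We fix a window function $h$, the square of the Fourier transform of a smooth even probability density supported in $[-1/2,1/2]$. On the real line $h$ decreases faster than any power, and $0\le h\le1=h(0)$. Moreover $h(y)$ is an average of the functions $\cos(ty)$ with $|t|\le1$.

\subsection{From queue lengths to moments (Lemmas \ref{lem:occ}--\ref{lem:lin})}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Write $Z_l=Z(p_0+lc)$ and $\varphi(i)=\sum_{l=q+1}^iZ_l/Z_q$. This function vanishes for $i\le q$ and has increments in $[0,1]$. Since $\lambda_iZ_{i+1}=\mu(Z_i-1)$, the generator $\mathcal A$ of the queue satisfies
\[
\mathcal A\varphi(i)=\mu\big(U_q1\{i\ge q\}-1\{i\ge q+1\}\big).
\]
Thus $\mu T(H_{q+1}-U_qH_q)=\mathcal M_T-\varphi(Q(T))$ for a martingale $\mathcal M$ started at zero. Its variance is the expected sum of the squared jumps of $\varphi(Q)$. Each downward jump is preceded by a matching upward jump, so by \eqref{eq:rec},
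\[
\E\mathcal M_T^2\le2\lambda_qT\,\E H_q\le2(\lambda+\mu)TP_{q+1}.
\]
As $\varphi\,\mathcal A\varphi\le0$, Dynkin's formula for $\varphi^2$ gives $\E\varphi(Q(T))^2\le\E\mathcal M_T^2$. This proves the first bound. The second follows from Minkowski's inequality and the identity
\[
H_q/P_q-1=\sum_{i<q}(H_{i+1}-U_iH_i)/P_{i+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $t=e^{3n^{3/2}}/T$ and $\epsilon=2e^nT^{-1/2}\le\sqrt t$. Let $N$ be the largest index not exceeding $q_T-1$ with $P_N\ge t$. For $q\le N$ the stationary probabilities $\pi_q=P_q-P_{q+1}$ satisfy $|\pi_q-\tilde\pi_q|\le6\epsilon\sqrt{P_q}$ and $\pi_q=(1-U_q)P_q\ge e^{-n}P_q$. Hence
\[
|\tilde\pi_q/\pi_q-1|\le12\exp\big(2n-\tfrac32n^{3/2}\big).
\]
Since $\rho m(\sigma+q)=\pi_{q+1}/\pi_q$, part (a) follows.

Suppose that $N<q_T-1$. Then $P_{N+1},\tilde P_{N+1}\le4t$. Consider whichever of the two laws has the larger moment of order $\sigma+N$. By (a), its moment of order $\sigma+q$ is at least $\bar m(\sigma+q)/2$ for every $q\le N$. So \eqref{eq:rec} gives, with $\kappa=2(1+\rho)/\rho$,
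\begin{equation}\label{eq:prod}
\min(P_i,\tilde P_i)\prod_{q=i}^N\frac{\bar m(\sigma+q)}{\kappa}\le4t,\qquad0\le i\le N .
\end{equation}
The case $i=0$ proves (b).

If $N=q_T-1$ or $\bar m(\sigma+N)\le e^{-n/4}$, then (c) holds with $J=\lceil e^{n/3}\rceil$, by (a) and the monotonicity of $\bar m$. Otherwise \eqref{eq:prod} shows that $\min(P_i,\tilde P_i)\le4t(\kappa e^{n/4})^{2n+3}\le e^{-n}$ whenever $0\le N-i\le2n+2$ and $i\ge0$. Since $P_0=\tilde P_0=1$, we must have $N>2n+2$. Then $J=N-\lceil2n\rceil-1$ satisfies (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fs}]
Let $r=\lceil\bar s\rceil$, $\alpha=\sigma+r-s\ge1$ and $I_s=\int_0^\infty t^{2\alpha-1}h(t)\,dt$. Define
\[
g_s(y)=\frac{y^{2r}}{I_s}\int_0^{1/100}t^{2\alpha-1}h(ty)\,dt,
\qquad\text{so that}\qquad
f_s(y)=\frac{y^{2s}}{I_s}\int_{y/100}^\infty t^{2\alpha-1}h(t)\,dt .
\]
The regularity claims follow from these formulas and the rapid decay of $h$.

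(a) For complex $z$ we have $|g_s(z)|\le\kappa e^{|z|/50}$. By Cauchy's estimate on $|x|=e$, the coefficient of $x^q$ in $g_s(\tau\sqrt x)$ has modulus at most $\kappa e^{0.16n-q}$. Therefore
\[
\Big|\tau^{2\sigma}\int x^\sigma g_s(\tau\sqrt x)\,d\nu\Big|\le\kappa\tau^{2\sigma}e^{0.16n}(e^{-n/4}+e^{-n})=O(e^{-n/12}).
\]

(b) The equalities hold because $g_s,\partial_sg_s\in\cE$. Suppose that $f\in C_0$ and $B_\sigma(f)=0$. Since $f(0)=0$, there are $g^{(i)}\in\cE$ with $y^{2\sigma}g^{(i)}\to f$ uniformly. The Phragm\'en--Lindel\"of theorem in the upper and lower half-planes gives $|z|^{2\sigma}|g^{(i)}(z)|\le\kappa e^{|\operatorname{Im}z|}$. By the maximum principle and Montel's theorem, $f=y^{2\sigma}g$ with $g$ even and entire. In our two cases, $y^{2(s-\sigma)}$ or $\log y^2$ would then extend from $(0,\infty)$ to an even entire function. This is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
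Subtracting the two versions of \eqref{eq:rec} gives the identity
\begin{equation}\label{eq:diff}
\Delta U(p)=\frac{(1-\tilde U(p))\,\rho\Delta m(s)+\tilde U(p)\,\Delta U(p+c)}{D(p)} .
\end{equation}
Take $J$ from Lemma~\ref{lem:mom}(c), put $J'=J+\lceil p_0/c\rceil$, and let $p\le\bar p+c$. For $j<J'$, Lemma~\ref{lem:fs}(a) applies to the measure $x^j\,d\nu$. Hence $\Delta m(s+j)=O(n^{-2s})$ uniformly in such $j$. The numerator in \eqref{eq:diff} is a convex combination, and $D\ge1$. Iterating $J'$ times, and doing the same with the two laws interchanged, we obtain
\[
|\Delta U(p)|\le O(n^{-2s})+\min\big(P_{J'}(p),\tilde P_{J'}(p)\big).
\]
Monotonicity of $U$ gives $P_{J'}(p)\le\min(P_J,U(p)^J)$. If $\min(P_J,\tilde P_J)\le e^{-n}$, the last term is negligible. If instead $J\ge e^{n/3}$, there are two possibilities. Either $\min(U(p),\tilde U(p))\le1-e^{-n/4}$ and the last term is at most $\exp(-e^{n/12})$, or $|\Delta U(p)|\le e^{-n/4}$ directly. Thus $\Delta U(p)=O(n^{-2s})$ in all cases.

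For $p\le\bar p$ it follows that $\Delta U(p+c)=O(n^{-2s-2})$ and $D(p)-\tilde D(p)=O(n^{-2})$. Substitute these bounds in \eqref{eq:diff} and apply Lemma~\ref{lem:fs}(a) to $\nu$.
\end{proof}

\subsection{The extremal problem that determines $K$}

The Green function of the complement of $[0,\beta]$ with pole at infinity is
\[
\Gamma_\beta(z)=2\log\big|\sqrt{z/\beta}+\sqrt{z/\beta-1}\big|,
\]
with branches chosen to make it nonnegative. It is continuous, vanishes on $[0,\beta]$, is harmonic elsewhere, and equals $\log|z|+O(1)$ at infinity. It satisfies $\Gamma_\beta(z)\le2\sqrt{|z|/\beta}$ everywhere, and $\Gamma_\beta\le\log(4/\beta)$ on $[0,1]$ if $\beta\le1$. For a positive measure $\eta$ with compact support in $(0,1]$ and mass $|\eta|$, put
\[
V_\eta=\int\Gamma_\beta\,d\eta(\beta),\qquad A_\eta=\int\beta^{-1/2}d\eta(\beta).
\]
Given $L>0$ and $w:(0,1]\to[0,L]$, put
\[
\Phi(w)=\int_0^1\Big(Lw-\frac{w^2}2\Big)\frac{dx}x .
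\]
In our applications, $L$ is the height reached by the queue, $e^{-\Phi}$ is roughly the stationary probability of that height, and $2A_\eta$ is the frequency that can be resolved.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] Let $M\ge0$ be concave and nondecreasing on $(0,L]$. Let $w(x)$ be the length of $\{t:M'(t)>\log(1/x)\}$, and let $W(x)=\sup_{0<t\le L}(M(t)+t\log x)$. Then
\[
W(x)=M(0+)+\int_0^xw(v)\frac{dv}v,\qquad\int_0^LM(t)\,dt=LM(0+)+\Phi(w).
\]
\item[(b)] Let $w:(0,1]\to[0,L]$ be nondecreasing and vanish on $(0,x_0)$, where $x_0>0$. There is a measure $\eta_w$ of mass $L$ on $[x_0,1]$ such that
\[
V_{\eta_w}(x)=\int_0^xw(v)\frac{dv}v\quad(0\le x\le1),\qquad(2A_{\eta_w})^2\ge K\Phi(w).
\]
Equality holds for $w=Lw_*$, where $w_*(x)=\big(1-b^{-1}\sqrt{(1-x)/x}\big)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By concavity, $W(x)=M(0+)+\int_0^L(M'(t)+\log x)_+dt$. Also $\int_0^LM=LM(0+)+\int_0^L(L-t)M'(t)\,dt$. For almost every $t$ we have $(M'(t)+\log x)_+=\int_0^x1\{t<w(v)\}\,dv/v$. Both claims now follow from Fubini's theorem, the second with $x=1$.

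(b) By homogeneity take $L=1$. The function
\[
\Lambda(\beta)=\frac1\pi\int_0^\beta\frac{w(v)\,dv}{\sqrt{v(\beta-v)}}=\frac1\pi\int_0^1\frac{w(\beta v)\,dv}{\sqrt{v(1-v)}}
\]
is continuous, nondecreasing, at most one, and zero for $\beta\le x_0$. Let $\eta=\eta_w$ have distribution function $\Lambda$ on $(0,1)$ and its remaining mass at $1$. We use the elementary integrals
\[
\int_v^x\frac{d\beta}{\beta\sqrt{(x-\beta)(\beta-v)}}=\frac\pi{\sqrt{xv}},\qquad
\int_v^1\frac{d\beta}{\beta^{3/2}\sqrt{\beta-v}}=\frac{2\sqrt{1-v}}v .
\]
With $z=\sqrt{(1-x)/x}$, integration by parts and Fubini's theorem give
\[
V_\eta(x)=\int_0^x\frac{\Lambda(\beta)\sqrt x}{\beta\sqrt{x-\beta}}\,d\beta=\int_0^xw(v)\frac{dv}v,
\qquad
A_\eta=1+\int_0^1\frac{\Lambda(\beta)}{2\beta^{3/2}}\,d\beta=1+\frac1\pi\int_0^1zw\,\frac{dx}x .
\]
Let $\Phi_*$ and $A_*$ be the values for $w_*=(1-z/b)_+$. The substitution $|dx/x|=2z\,dz/(1+z^2)$ yields
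\[
2b\Phi_*=(b+b^{-1})\log(1+b^2)-b,\qquad
\pi A_*=b+2\arctan(1/b)+b^{-1}\log(1+b^2).
\]
Equation \eqref{eq:b} says exactly that $\pi A_*=2b\Phi_*$. Consequently $4A_*^2/\Phi_*=16b^2\Phi_*/\pi^2=K$.

For each $x$, the expression $w-w^2/2-zw/b$ is maximized over $w\ge0$ at $w_*(x)$. Integrating against $dx/x$ gives
\[
\Phi(w)\le\Phi_*+\frac\pi b(A_\eta-A_*)=\Phi_*\Big(\frac{2A_\eta}{A_*}-1\Big)\le\Phi_*\frac{A_\eta^2}{A_*^2}=\frac{4A_\eta^2}K .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cheb}
Fix $\varepsilon,x_0\in(0,1)$. Let $\eta$ be a measure on $[x_0,1]$ with $|\eta|\le21n$, and let $0\le\omega\le2(1-\varepsilon)A_\eta$. There is a real polynomial $S$ of degree at most $|\eta|$ such that
\[
|S|\le\kappa e^{V_\eta}\ \text{ on }[0,1],\qquad|S(x)-\cos(\omega\sqrt x)|\le\kappa n^{-1/2}\ \text{ on }[0,1/n],
\]
where $\kappa$ depends only on $\varepsilon$ and $x_0$.
\end{lemma}

\begin{proof}
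Move the mass of $\eta$ upward to the nearest points of the grid $\beta_j=(1-\varepsilon)^{2j}$, $j\ge0$. A bounded number of points is used. This does not increase $V_\eta$ on $[0,1]$, and it multiplies $A_\eta$ by at least $1-\varepsilon$. Scale down the resulting masses to numbers $\eta_j$ with $2\sum_j\eta_j\beta_j^{-1/2}=\omega$, and let $d_j=\lfloor\eta_j\rfloor$.

With $\mathsf T_d$ the Chebyshev polynomials, put $E_0=1$ and $E_d=(-1)^d(\mathsf T_{2d}-i\,\mathsf T_{2d-1})$ for $d\ge1$. Then $E_d(-v)=\overline{E_d(v)}$ for real $v$, and $E_d(\sin\phi)=\cos2d\phi+i\sin(2d-1)\phi$ for $d\ge1$. It follows that
\[
|E_d(\sqrt{x/\beta})|\le2e^{d\,\Gamma_\beta(x)}\quad(x\ge0),\qquad
|E_{d_j}(v)-e^{2i\eta_jv}|\le\kappa(v+\eta_jv^3)\quad(0\le v\le\tfrac12).
\]
The function $S(x)=\operatorname{Re}\prod_jE_{d_j}(\sqrt{x/\beta_j})$ is an even polynomial in $\sqrt x$ of degree at most $2\sum_jd_j$. It is therefore a polynomial in $x$ with all the required properties.
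\end{proof}

\subsection{Proof of Lemma \ref{lem:up}}

Write $h_\delta(y)=h(\delta y)$. Inside integrals over $x$, put $y=\tau\sqrt x$.

\textbf{Part 1: Reduction to a single frequency.} Fix $\varepsilon_0>0$. Choose $a$ and $g$ that attain $B_\sigma(f)$ within $\varepsilon_0$. Evaluation at $0$ gives $|a|\le B_\sigma(f)+\varepsilon_0$. As $f\in C_0$, a slight dilation lets us assume that $g$ has type less than some $\theta<1$ and that $r=f-a-y^{2\sigma}g$ satisfies $\|r\|\le B_\sigma(f)+2\varepsilon_0$. For all small $\delta$, the function
\[
f-a-y^{2\sigma}gh_\delta^2=h_\delta^2r-(1-h_\delta^2)a+(1-h_\delta^2)f
\]
has norm at most $B_\sigma(f)+3\varepsilon_0$.

For small $\delta$ the function $gh_\delta$ is even, rapidly decreasing and of type at most $\theta$. By the Paley--Wiener theorem it equals $\int_0^\theta\psi(t)\cos(ty)\,dt$ with $\psi$ bounded. The measure $\nu$ has total mass zero and total variation at most $2$. It therefore suffices to prove that, for every sufficiently small fixed $\delta\le1-\theta$,
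\begin{equation}\label{eq:I}
I(t):=\int y^{2\sigma}h_\delta(y)\cos(ty)\,d\nu\longrightarrow0
\end{equation}
uniformly in $t\in[0,\theta]$ and in the regular pair.

\textbf{Part 2: Very long and very short queues.} Take $N$ from Lemma~\ref{lem:mom}. The coefficient of $x^q$ in $h_\delta(y)\cos(ty)$ has modulus at most $\tau^{2q}/(2q)!$. These bounds sum to at most $e^{4n}$, and those with $q\ge20n$ sum to $O(e^{-40n})$. If $N>20n$, then \eqref{eq:I} follows from Lemma~\ref{lem:mom}(a). If $N+1\le n/6$, then Lemma~\ref{lem:mom}(b) gives $M(\sigma+N)\ge5n$. In that case $|\Delta m(\sigma+q)|\le2e^{-5n}$ for every $q\ge0$, and \eqref{eq:I} follows again. We may now assume that $N\le20n$ and that $L:=N+\sigma+1$ lies in $[n/6,21n]$.

\textbf{Part 3: Choice of the weight.} Choose $\varepsilon\in(0,1/22)$ with $(1-\varepsilon)^2\sqrt{1-22\varepsilon}\ge\theta$. Then choose $x_0\in(0,1)$ with $4\sqrt{x_0}\log(4/x_0)\le\varepsilon$. Let $\bar G=(G+\tilde G)/2$. We claim that some measure $\eta$ on $[x_0,1]$ satisfies
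\begin{equation}\label{eq:eta}
|\eta|\le(1-\varepsilon)L,\qquad2(1-\varepsilon)A_\eta\ge\theta\tau,\qquad\int e^{V_\eta}d\bar G\le1/\varepsilon .
\end{equation}
The function $M=-\log\bar m$ is nonnegative, nondecreasing and concave. Take $w$ and $W$ from Lemma~\ref{lem:K}(a). Markov's inequality gives $\bar G([x,1])\le e^{-W(x)}$.

If $W(x_0)\ge\varepsilon n$, let $\eta$ be a point mass of size $\varepsilon n/\log(4/x_0)$ at $x_0$. Then $|\eta|\le\varepsilon n$ and $A_\eta\ge4n$. Also $V_\eta\le\varepsilon n1_{[x_0,1]}$ on $[0,1]$, so $\int e^{V_\eta}d\bar G\le2$. Thus \eqref{eq:eta} holds.

If $W(x_0)<\varepsilon n$, put $w_0=w1_{[x_0,1]}$. Lemmas~\ref{lem:mom}(b) and~\ref{lem:K}(a) give
\[
n^2-4n^{3/2}\le\int_0^LM(t)\,dt\le LW(x_0)+\Phi(w_0),
\]
so $\Phi(w_0)\ge(1-22\varepsilon)n^2$. Take $\eta=(1-\varepsilon)\eta_{w_0}$. The first two conditions in \eqref{eq:eta} follow from Lemma~\ref{lem:K}(b). The function $V_{\eta_{w_0}}$ is continuous, nondecreasing and at most $W$. Hence $\bar G(V_{\eta_{w_0}}>v)\le e^{-v}$ for $v\ge0$, which gives the third condition.

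\textbf{Part 4: Replacement by a polynomial.} Apply Lemma~\ref{lem:cheb} with $\omega=t\tau$. Since $|\nu|\le2\bar G$ as measures, \eqref{eq:eta} gives $\int|S|\,d|\nu|=O(1)$. On $[0,1/n]$ the function $y^{2\sigma}h_\delta(y)$ is bounded and $S-\cos(ty)\to0$ uniformly. On $[1/n,1]$ we have $y\ge\sqrt n$, so $y^{2\sigma}h_\delta(y)\to0$ uniformly. Replacing $\cos(ty)$ by $S(x)$ therefore changes $I(t)$ by $o(1)$.

Let $S_1$ be the Taylor polynomial in $x$ of $h_\delta(\tau\sqrt x)$ of degree $\lceil20\delta n\rceil$. Its error on $[0,1]$ is $O(e^{-40\delta n})$, and so
\[
I(t)=\tau^{2\sigma}\int x^\sigma S_1S\,d\nu+o(1).
\]
If $\delta<\varepsilon/150$, the degree of $S_1S$ is at most $(1-\varepsilon)L+20\delta n+1<N$. This polynomial has degree $O(n)$ and is bounded by $e^{O(n)}$ on $[0,1]$. By the Bernstein--Walsh inequality it is $e^{O(n)}$ on the unit circle, so its coefficients are $e^{O(n)}$. Lemma~\ref{lem:mom}(a) now bounds the integral by $e^{O(n)-n^{3/2}}$. This proves \eqref{eq:I}. \qed

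\subsection{Proof of Lemma \ref{lem:low}}\label{app:low}

\textbf{Part 1: A weighted approximation problem.} Fix a small $\alpha>0$. Let $L=(1+\alpha)n/\sqrt{\Phi_*}$, $w=Lw_*$, $\eta=\eta_w$ and $V=V_\eta$. By Lemma~\ref{lem:K}(b),
\[
\Phi(w)=(1+\alpha)^2n^2,\qquad2A_\eta=(1+\alpha)\tau,\qquad V=0\text{ on }[0,x_*].
\]
Let $\mathcal P$ be the span of $1$ and the functions $x^{\sigma+q}$ with integer $0\le q\le L-\sigma$. Put
\[
E_T=\min_{\varphi\in\mathcal P}\ \max_{0\le x\le1}e^{-V(x)}\big|f(\tau\sqrt x)-\varphi(x)\big|\le\|f\| .
\]
Let $a_T+x^\sigma S_T(x)$ be a minimizer. Then $|a_T|\le\|f\|$ and $|x^\sigma S_T|\le3\|f\|e^V$ on $[0,1]$. The function $\log(|z|^\sigma|S_T(z)|)-V(z)$ is subharmonic off $[0,1]$. It is bounded above near infinity because $\sigma+\deg S_T\le L$. By the maximum principle,
\[
|z|^\sigma|S_T(z)|\le3\|f\|e^{V(z)}\le3\|f\|e^{2A_\eta\sqrt{|z|}},\qquad z\in\mathbb C .
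\]
Thus $g_T(y)=\tau^{-2\sigma}S_T(y^2/\tau^2)$ satisfies $|y|^{2\sigma}|g_T(y)|\le3\|f\|e^{(1+\alpha)|y|}$ on $\mathbb C$.

Take a sequence along which $E_T$ tends to its lower limit. By Montel's theorem, along a subsequence $a_T\to a$ and $g_T\to g$, where $g$ is even, entire, real on the real line and of type at most $1+\alpha$. Since $V=0$ near the origin, $|f-a-y^{2\sigma}g|\le\liminf E_T$ on $[0,\infty)$. Dilating by $1+\alpha$ gives
\begin{equation}\label{eq:ET}
\liminf_{T\to\infty}E_T\ge B_\sigma(f)-\big\|f-f(\cdot/(1+\alpha))\big\| .
\end{equation}
The last norm tends to zero with $\alpha$.

\textbf{Part 2: The two measures.} We use the duality theorem for uniform approximation \cite{RS}. On a compact interval, a positive distance from a real continuous function to a $d$-dimensional subspace equals the integral of the function against some signed measure that has total variation one, has at most $d+1$ atoms, and annihilates the subspace. Since $\mathcal P$ is finite-dimensional, $E_T$ changes arbitrarily little when $[0,1]$ is shortened slightly on the right. We therefore obtain a signed measure $\xi$ on $[0,1)$, with at most $L+3$ atoms, that annihilates $\mathcal P$ and satisfies
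\[
\int e^Vd|\xi|=2,\qquad\langle f,\xi\rangle\ge2E_T-\alpha .
\]
Its positive and negative parts $\xi_\pm$ have equal masses, each at most one.

To concentrate them near zero, let $r=\lceil\bar s\rceil$ and $d=\lfloor\delta n\rfloor$ with $\delta>0$ small. Define a polynomial $\Omega$ of degree at most $rd$ by
\[
\Omega(\sin^2\phi)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^{2r}.
\]
On $[0,1]$ it satisfies $0\le\Omega(x)\le\min(1,(d^2x)^{-r})$. Markov's inequality for polynomials gives $1-\Omega(x)\le2r^2d^2x$. Let $\nu_\pm$ be the restrictions of $(1-\alpha)\Omega\,\xi_\pm$ to $(0,1)$. Then $x^s\Omega(x)\le d^{-2s}$ proves (a). Moreover,
\[
|f(\tau\sqrt x)|\,(1-\Omega(x))\le\sup_{y\ge0}|f(y)|\min(1,2r^2\delta^2y^2),
\]
which tends to zero with $\delta$. Together with \eqref{eq:ET}, this proves (b) for small $\alpha$ and $\delta$. Since $\Phi_*\approx0.75$, the number of atoms is below $1.19n$ for small $\alpha$.

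\textbf{Part 3: The queue does not separate them.} Let $N=\lfloor L-\sigma\rfloor-rd$. For $q<N$ we have $x^{\sigma+q}\Omega\in\mathcal P$, so the joining rates of $G_+$ and $G_-$ agree in all states below $N$.

For $0<t\le L$ let $M_*(t)=\min_{0<x\le1}(V(x)-t\log x)$. The function $w=xV'$ increases continuously and strictly from $0$ to $L$ on $[x_*,1]$. So the minimizer $x(t)$ solves $w(x)=t$, and we have $M_*'(t)=\log(1/x(t))$ and $M_*(0+)=0$. Lemma~\ref{lem:K}(a) yields $\int_0^LM_*=(1+\alpha)^2n^2$. Also $M_*\le L\log(1/x_*)$ and $L-N\le r\delta n+\sigma+1$. If $\delta$ is small enough in terms of $\alpha$, then
\[
\sum_{q<N}M_*(\sigma+q)\ge\int_0^NM_*(t)\,dt\ge(1+2\alpha)n^2 .
\]
Now $x^t\le e^{V(x)-M_*(t)}$, and $V=0$ on the support of $\zeta$. Hence $m_\pm(t)\le3e^{-M_*(t)}$, and \eqref{eq:rec} gives
\[
P_N^\pm\le(3\rho)^Ne^{-(1+2\alpha)n^2}\le T^{-1-\alpha}.
\]
The two stationary laws coincide when conditioned on $\{Q<N\}$. Therefore $|P_q^+-P_q^-|\le1/T$ for all $q$, and the pair is close. It is regular because $U_0^\pm\le\rho m_\pm(1)\to0$.

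Finally, the two systems, including their balking customers, can be coupled to agree until the queue first reaches $N$. The probability that this happens by time $T$ is at most
\[
\lambda_{N-1}TP^+_{N-1}\le(\lambda+\mu)TP^+_N\le(\lambda+\mu)T^{-\alpha}.
\]
This proves (c). \qed

\begin{thebibliography}{99}

\bibitem{ABB} A.~Allouah, A.~Bahamou and O.~Besbes (2023). Optimal pricing with a single point. \emph{Management Science}, doi:10.1287/mnsc.2023.4683.

\bibitem{BHMR} S.A.~Bodas, H.~Honnappa, M.~Mandjes and L.~Ravner (2025). A stochastic optimization algorithm for revenue maximization in a service system with balking customers. arXiv:2512.21350.

\bibitem{BG} H.J.~Brown and Y.~Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem{BR} V.S.~Buyarov and E.A.~Rakhmanov (1999). Families of equilibrium measures in an external field on the real axis. \emph{Sbornik: Mathematics}, 190:791--802.

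\bibitem{CL} T.T.~Cai and M.G.~Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.

\bibitem{CHL} X.~Chen, G.~Hong and Y.~Liu (2026). Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.

\bibitem{DL} D.L.~Donoho and R.C.~Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19:633--667.

\bibitem{IRM} Y.~Inoue, L.~Ravner and M.~Mandjes (2023). Estimating customer impatience in a service system with unobserved balking. \emph{Stochastic Systems}, 13:181--210.

\bibitem{Larsen} C.~Larsen (1998). Investigating sensitivity and the impact of information on pricing decisions in an M/M/1/$\infty$ queueing model. \emph{International Journal of Production Economics}, 56:365--377.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

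\bibitem{Lub} D.S.~Lubinsky (2007). On the Bernstein constants of polynomial approximation. \emph{Constructive Approximation}, 25:303--366.

\bibitem{MS} H.N.~Mhaskar and E.B.~Saff (1985). Where does the sup norm of a weighted polynomial live? \emph{Constructive Approximation}, 1:71--91.

\bibitem{Naor} P.~Naor (1969). The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24.

\bibitem{PN} T.M.~Pham Ngoc (2007). Statistical minimax approach of the Hausdorff moment problem. arXiv:0705.1235.

\bibitem{PR} D.~Podorojnyi and L.~Ravner (2024). Estimation of service value parameters for a queue with unobserved balking. arXiv:2409.04090.

\bibitem{RS} T.J.~Rivlin and H.S.~Shapiro (1961). A unified approach to certain problems of approximation and minimization. \emph{Journal of the Society for Industrial and Applied Mathematics}, 9:670--699.

\end{thebibliography}
\end{document}
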